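# RANDOMIZED QUERY SELECTION FOR ROBUST OPTIMIZATION WITH DECISION-DEPENDENT INFORMATION DISCOVERY

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study how to choose the queries in robust linear optimization with decision-dependent information discovery, continuous recourse and a downward monotone uncertainty polytope. Each of the $m$ uncertain constraints requires a load with values in $[0,\omega]$ to be at most 1. For a given first-stage decision, we design a polynomial-time randomized policy whose cost never exceeds the best worst-case cost attainable with $q$ queries, even if these are chosen with knowledge of the scenario. In every fixed scenario, all its loads are at most $1+\varepsilon$ with probability at least $1-\delta$. It makes $O(q(\omega+1/\varepsilon)\varepsilon^{-2}\log(m/\delta))$ queries, whatever the numbers of parameters and variables. For fixed $m$, we also optimize the first stage and draw all queries in one round, with the same guarantee relative to the best fixed set of $q$ queries. This takes one polynomial-size program without binary discovery variables. For constant $\omega\ge2$, $\varepsilon<1/2$ and $\delta\le 1/2$, the factor $\log m$ is optimal for polynomial-time policies unless NP = RP. Deterministic polynomial-time policies achieve no constant factor, even for $m=2$, unless P = NP.

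## 1. INTRODUCTION

In robust optimization with decision-dependent information discovery (DDID), a decision maker may look at a few uncertain parameters before fixing her recourse, which must then withstand all values of the others. The basic question is which parameters to look at. We study it in the model of Karabas et al. (2026), which has uncertain constraints and continuous recourse. For an integer budget of $q\ge1$ queries, the problem reads

$$
z(\mathrm{DDID}):=\inf_{x\in\mathcal X,\,w\in\mathcal W}\Phi(w,x),\qquad
\Phi(w,x):=\sup_{\mu\in\Xi}\ \min_{y\in\mathcal Y(w,x,\mu)}c^\top y. \tag{DDID}
$$

Here, $\mathcal X$ is the set of mixed-integer points of a polytope, $\mathcal W:=\{w\in\{0,1\}^n:\|w\|_1\le q\}$, and

$$\Xi:=\{\xi\in\mathbb R^n_{\ge0}:A\xi\le r\},\qquad A\ge0,$$

is a downward monotone polytope. The scenarios that agree with $\mu$ on the queried parameters form the set $\Xi(w,\mu):=\{\xi\in\Xi:w\circ\xi=w\circ\mu\}$, and

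$$\mathcal Y(w,x,\mu):=\{y:(x,y)\in\mathcal Z,\ f_i(x,y,\xi)\le1\text{ for each }i\in[m],\ \xi\in\Xi(w,\mu)\}.$$

The polytope $\mathcal Z$ collects the constraints free of uncertainty, and $f_i(x,y,\xi):=b_i(x,y)+a_i(x,y)^\top\xi$ with $a_i$ and $b_i$ affine. An uncertain objective counts as one more constraint.

We suppose that $0\le f_i\le\omega$ on $\mathcal Z\times\Xi$, and call $f_i$ a *load* and $\omega$ the *width*. This normalization fixes the unit in which violations are measured. A packing constraint becomes a load after division by its right-hand side. A general constraint $g\le0$ with $|g|\le R$ on $\mathcal Z\times\Xi$ becomes the load $f=1+g/R$ of width 2, for which $f\le1+\varepsilon$ means $g\le\varepsilon R$.

A *policy* receives the instance and $x$. It queries coordinates of an unknown scenario $\xi\in\Xi$, possibly at random and one after another, and returns $y$ with $(x,y)\in\mathcal Z$. It has *cost at most* $\tau$ if $c^\top y\le\tau$ in every run. It is *$(\varepsilon,\delta)$-feasible* if

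$$\Pr\big[f_i(x,y,\xi)\le1+\varepsilon\text{ for all }i\in[m]\big]\ge1-\delta\qquad\text{for each }\xi\in\Xi.$$

We compare policies with (DDID) and with the *clairvoyant value*

$$\Phi^{\rm cl}(x):=\sup_{\mu\in\Xi}\ \min_{w\in\mathcal W}\ \min_{y\in\mathcal Y(w,x,\mu)}c^\top y,$$

in which the queries may depend on the entire scenario. Clearly, $\Phi^{\rm cl}(x)\le\Phi(w,x)$ for each $w\in\mathcal W$. The clairvoyant value also bounds from below the cost of every deterministic $(0,0)$-feasible policy with $q$ sequential queries. Indeed, if such a policy queries $w$ in scenario $\mu$, then it returns the same $y$ throughout $\Xi(w,\mu)$.

Robust DDID is due to Vayanos et al. (2026), who approximate it by $K$-adaptability; see Kurtz (2024) for the number of plans needed under cost uncertainty. For cost uncertainty, exact algorithms were given by Omer et al. (2024) and Paradiso et al. (2025), and Chen et al. (2026) proved NP-completeness already for selecting two items. Chen and Poss (2026) treat combinatorial problems with one uncertain constraint. For continuous recourse, Karabas et al. (2026) show that discovery has no value when $m=1$, and propose a heuristic based on affine decision rules. We are not aware of a polynomial-time method for (DDID) with a guarantee on the quality of its queries.

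Queries to linear programs have also been studied in other models. Maehara and Yamaguchi (2020) sample queries from a linear relaxation when the objective coefficients are independent random variables. Zheng et al. (2017) use noisy samples of the costs or of the right-hand side, and Bennouna et al. (2026) characterize the measurements of a cost vector that determine an optimal solution.

**Contributions.** We show that randomization replaces the search over query sets by linear programming. All results hold under the normalization above. In Section 2, we prove that exact queries to a downward monotone polytope yield affine bounds on the loads whose slopes are small enough to be estimated by sampling. In Section 3, we derive three results.

- For given $x$, a polynomial-time $(\varepsilon,\delta)$-feasible policy has cost at most $\Phi^{\rm cl}(x)$ and makes $O(q(\omega+1/\varepsilon)\varepsilon^{-2}\log(m/\delta))$ sequential queries (Theorem 1).
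- One program with $(60/\varepsilon)^{m-1}$ or fewer blocks, and no integer variables beyond those of $\mathcal X$, yields $x$ and a *single round* of random queries. The resulting policy is $(\varepsilon,\delta)$-feasible and has cost at most $z(\mathrm{DDID})$. For fixed $m$, $\varepsilon$ and $\delta$, it makes $O(q)$ queries, whatever the width (Theorem 2).
- If a query returns only a random bit with mean $\xi_j$, then the sequential policy competes in the same sense with every randomized policy that is feasible in expectation (Theorem 3).

These policies use additional queries, allow a small violation, and may fail with small probability. In Section 4, we show under standard complexity assumptions that each of these three concessions is needed (Theorems 4 and 5).

Several of our tools are classical. The minimax step is the passage between the two forms of Blackwell's (1956) approachability condition, studied under partial observation by Mannor et al. (2014). Width-dependent weighting of constraints goes back to Plotkin et al. (1995), and its sampled versions to Grigoriadis and Khachiyan (1995) and Clarkson et al. (2012). Our linear weight update is that of Cesa-Bianchi et al. (2007). Estimating linear forms of small $\ell_1$-norm from a few coordinates appears in Cesa-Bianchi et al. (2011). What we add is the relaxation that connects these tools to the optimal choice of exact queries, and a variance analysis based on downward monotonicity.

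**Remark 1.** *No distribution is assumed on the scenario. It is arbitrary, but fixed before the policy makes its random choices. The returned $y$ is guaranteed for that scenario, and not for all scenarios that agree with the answers.*

**Notation.** We write $[m]:=\{1,\dots,m\}$, $e_j$ for a unit vector and $\circ$ for the componentwise product. A minimum over the empty set is $+\infty$. Running times are measured in the encoding length of the input and of the answers received. Drawing from a rational distribution counts as one step.

## 2. A LINEAR RELAXATION OF DISCOVERY

We first define the relaxation. We then show that it captures exact queries, and finally remove the clairvoyant's knowledge of the scenario.

**2.1. Proposals.** We work under the following assumption throughout the paper.

**Assumption 1.** *All data are rational, and a number $\omega\ge1$ is given such that $0\le f_i\le\omega$ on $\mathcal Z\times\Xi$ for each $i$. Moreover, $\max\{\xi_j:\xi\in\Xi\}=1$ for each $j$.*

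The last condition is obtained by deleting the parameters that vanish on $\Xi$ and rescaling the others. By downward monotonicity, it gives $e_j\in\Xi\subseteq[0,1]^n$. Comparing the loads at $0$ and $e_j$, we get $|a_{ij}|\le\omega$ on $\mathcal Z$. We call $\Xi$ *budgeted* if $\Xi=\{\xi\in[0,1]^n:\|\xi\|_1\le\Gamma\}$ for some $\Gamma\ge1$.

We fix rationals $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$, and let $\alpha:=\varepsilon/10$.

**Definition 1.** Let $M\ge2$. A *proposal* $(x,y,w,\ell)$ consists of a point $(x,y)\in\mathcal Z$, a vector $w\in\mathbb R^n_{\ge0}$ with $\|w\|_1\le q$, and affine functions $\ell_i(\xi)=\beta_i+s_i^\top\xi$ such that, for each $i\in[m]$,

$$f_i(x,y,\xi)\le\min\{\ell_i(\xi),M\}\quad\text{for each }\xi\in\Xi, \tag{1}$$

$$\beta_i\le1/\alpha,\qquad |s_{ij}|\le Mw_j\quad\text{for each }j\in[n]. \tag{2}$$

We denote the set of proposals by $\mathcal P_M$, and associate with each proposal the functions

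$$h_i(\xi):=\ell_i((1-\alpha)\xi)=(1-\alpha)\ell_i(\xi)+\alpha\beta_i. \tag{3}$$

A proposal *covers* $\mu\in\Xi$ if $h_i(\mu)\le1$ for each $i$. For $k\in\mathbb R^m_{\ge0}$, it is *$k$-balanced* if

$$\sum_ik_ih_i(\xi)\le\sum_ik_i\quad\text{for each }\xi\in\Xi. \tag{4}$$

Whenever $\ell_i\ge f_i$ on $\Xi$, the quantities $\ell_i$, $\beta_i$ and $h_i$ are nonnegative there. In that case, (3) gives

$$h_i(\mu)\le1\text{ for some }\mu\in\Xi\quad\Longrightarrow\quad\beta_i\le1/\alpha. \tag{5}$$

The set $\mathcal P_M$ is a polytope in the variables $(x,y,w,\beta,s)$. Moreover, (1) and (4) are robust linear constraints. Each has the form $g_0+g^\top\xi\le0$ on $\Xi$, with $(g_0,g)$ affine in the variables. By duality, it holds if and only if some $\pi\ge0$ satisfies $A^\top\pi\ge g$ and $g_0+r^\top\pi\le0$. Hence, the $k$-balanced proposals have a linear description of polynomial size.

**2.2. From queries to proposals.** Exact answers allow inferences that no estimate can reproduce. For instance, if $\Xi$ has an inequality $\xi_1+\gamma\xi_2\le1$ with $\gamma>0$ tiny, then the answer $\xi_1=1$ reveals that $\xi_2=0$. The next lemma shows that such sensitivity disappears when the scenario is shrunk by the factor $1-\alpha$. Let

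$$M_0:=2\omega\ \text{ if }\Xi\text{ is budgeted},\qquad M_0:=\max\{\omega,1/\alpha\}\ \text{ otherwise}.$$

**Lemma 1.** *Let $w\in\mathcal W$, $\mu\in\Xi$ and $y\in\mathcal Y(w,x,(1-\alpha)\mu)$. Then there exists $\ell$ such that $(x,y,w,\ell)$ belongs to $\mathcal P_{M_0}$ and covers $\mu$.*

*Proof.* Fix $i$ and omit the arguments $(x,y)$. Let $\nu:=(1-\alpha)\mu$ and $J:=\{j:w_j=0\}$. The set $\Xi(w,\nu)$ consists of the vectors $w\circ\nu+\zeta$, where $\zeta\ge0$ is supported on $J$ and $A\zeta\le r-A(w\circ\nu)$. The maximum of $f_i$ over this set is at most 1. By linear programming duality, there exists $\pi\ge0$ with

$$(A^\top\pi)_j\ge a_{ij}\ \text{ for each }j\in J,\qquad f_i(w\circ\nu)+\pi^\top\big(r-A(w\circ\nu)\big)\le1. \tag{6}$$

Define

$$\ell_i(\xi):=f_i(w\circ\xi)+\pi^\top\big(r-A(w\circ\xi)\big),$$

so that $h_i(\mu)=\ell_i(\nu)\le1$. For each $\xi\in\Xi$,

$$f_i(\xi)-f_i(w\circ\xi)=\sum_{j\in J}a_{ij}\xi_j\le\pi^\top A(\xi-w\circ\xi)\le\pi^\top\big(r-A(w\circ\xi)\big).$$

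Thus $f_i\le\ell_i$ on $\Xi$. Since also $f_i\le\omega\le M_0$, condition (1) holds, and (5) gives $\beta_i\le1/\alpha$.

The slopes are $s_{ij}=w_j(a_{ij}-(A^\top\pi)_j)$, which vanish on $J$. For $j\notin J$,

$$-1/\alpha\le\ell_i(e_j)-\beta_i=s_{ij}\le a_{ij}\le\omega.$$

This proves (2) for $M_0=\max\{\omega,1/\alpha\}$.

If $\Xi$ is budgeted, describe it by its budget row and the rows $\xi_j\le1$, with multipliers $\pi_0$ and $\pi_j$. Replace $\pi_0$ by $\min\{\pi_0,\omega\}$, and $\pi_j$ by 0 for $j\notin J$. This preserves (6), because $a_{ij}\le\omega$ and $r-A(w\circ\nu)\ge0$. With this choice of $\pi$, we have $s_{ij}=a_{ij}-\pi_0\in[-2\omega,\omega]$ for $j\notin J$. $\square$

**2.3. Removing the knowledge of the scenario.** The proposal of Lemma 1 depends on $\mu$. Once the constraints are aggregated, a single proposal serves all scenarios.

**Lemma 2.** *Let $\mathcal P'\subseteq\mathcal P_M$ be a polytope such that each $\mu\in\Xi$ is covered by an element of $\mathcal P'$. Then $\mathcal P'$ contains a $k$-balanced proposal for each $k\in\mathbb R^m_{\ge0}$.*

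*Proof.* The expression $\sum_ik_i(\beta_i+(1-\alpha)s_i^\top\xi)$ is affine in the proposal and affine in $\xi$. By the minimax theorem and the hypothesis,

$$\min_{\mathcal P'}\ \max_{\xi\in\Xi}\ \sum_ik_ih_i(\xi)=\max_{\xi\in\Xi}\ \min_{\mathcal P'}\ \sum_ik_ih_i(\xi)\le\sum_ik_i.\qquad\square$$

## 3. RANDOMIZED POLICIES

**3.1. Rounding the proposals.** We use the fractional vector $w$ as a sampling distribution. Let

$$D:=\lceil m/\alpha\rceil,\qquad\mathcal K:=\Big\{k\in\mathbb Z^m_{\ge1}:\sum_ik_i=D+m\Big\},$$

$$\eta:=\frac{\alpha}{2qM},\qquad N:=\left\lceil\frac{4qM}{\alpha^2}\Big\lceil\log_2\frac{2m}{\delta}\Big\rceil\right\rceil. \tag{7}$$

**Algorithm 1.** Given $x$, start with the weights $u_1=\dots=u_m=1$. For $t=1,\dots,N$:

1. Let $\lambda_i:=u_i/\sum_{i'}u_{i'}$ and $k_i:=\lfloor D\lambda_i\rfloor+1$. Increase $k_1$, if needed, so that $k\in\mathcal K$.
2. Take a $k$-balanced proposal $(x,y^t,w,\ell)\in\mathcal P_M$.
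3. Draw index $j$ with probability $w_j/q$, and no index with the remaining probability. If $j$ is drawn, query $\xi_j$ and set $\hat h_i:=\beta_i+(1-\alpha)q\,s_{ij}\xi_j/w_j$ for each $i$. Otherwise, set $\hat h_i:=\beta_i$.
4. Multiply each $u_i$ by $1+\eta\hat h_i$.

Return $\bar y:=\frac1N\sum_ty^t$.

The slopes may have both signs, so a small load does not by itself imply a small variance. In the next proof, the term $\alpha\beta_i$ in (3) pays for the variance due to the negative slopes.

**Lemma 3.** *Suppose that the proposal of Step 2 always exists and is determined by $k$. Then Algorithm 1 is $(\varepsilon,\delta)$-feasible. This remains true if each query of $j$ returns an independent random value in $[0,1]$ with mean $\xi_j$.*

*Proof.* Fix $\xi\in\Xi$. Consider one iteration $t$, conditionally on the previous ones, and one index $i$. Write $f:=f_i(x,y^t,\xi)$, $L:=\ell_i(\xi)$, $\beta:=\beta_i$ and $h:=h_i(\xi)$. By (2), we have $\mathbb E\hat h_i=h$ and $\hat h_i\ge-qM$. Hence

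$$V:=1+\eta\hat h_i\ge1-\alpha/2\ge1/2,$$

and the weights stay positive.

We first bound the variance. Keeping only the coordinates of $\xi$ with $s_{ij}<0$, and setting the others to zero, gives a point of $\Xi$. As $\ell_i$ is nonnegative at that point, $\sum_{j:s_{ij}<0}|s_{ij}|\xi_j\le\beta$. Therefore $\sum_j|s_{ij}|\xi_j\le(L-\beta)+2\beta$, and

$$\operatorname{Var}\hat h_i\le\mathbb E(\hat h_i-\beta)^2\le q\sum_{j:w_j>0}\frac{s_{ij}^2}{w_j}\,\xi_j\le qM(L+\beta). \tag{8}$$

So far we have used only that the answer for $j$ lies in $[0,1]$ and has mean $\xi_j$, so random answers are included.

Next, we show that the weight $u_i$ grows at least as fast as the true load. Let $v:=\mathbb EV=1+\eta h\ge1$ and $B:=\eta\alpha(L+\beta)$. We take expectations in the identity

$$\frac1V=\frac1v-\frac{V-v}{v^2}+\frac{(V-v)^2}{v^2V}.$$

Using $V\ge1/2$, (8), $2\eta qM=\alpha$ and (3), we obtain

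$$\mathbb E\frac1V\le\frac{1+2\eta^2\operatorname{Var}\hat h_i}{v}\le\frac{1+B}{1+B+\eta(1-2\alpha)L}.$$

By (2), we have $L\le\beta+qM$ and $\alpha\beta\le1$. Since $\eta\le\alpha/4$, it follows that $B\le2\eta+\alpha^2/2\le\alpha$. Together with $L\ge f$, this gives

$$\mathbb E\frac1V\le\frac1{1+\rho},\qquad\rho:=\frac{\eta(1-2\alpha)f}{1+\alpha}.$$

From $0\le f\le M$ we get $0\le\rho\le\alpha$, so that

$$\ln(1+\rho)\ge\frac{\rho}{1+\alpha}\ge\eta(1-2\alpha)(1-\alpha)^2f\ge\eta(1-4\alpha)f.$$

Thus $\mathbb E[\exp(\eta(1-4\alpha)f)/V]\le1$. Applying this to the iterations in turn, we find that the final weights satisfy

$$\mathbb E\left[\frac1{u_i}\exp\Big(\eta(1-4\alpha)\sum_tf_i(x,y^t,\xi)\Big)\right]\le1. \tag{9}$$

We turn to the total weight. Since $k_i\ge D\lambda_i$ and $h_i\ge0$, condition (4) yields

$$\sum_i\lambda_ih_i(\xi)\le\frac{D+m}{D}\le1+\alpha.$$

In conditional expectation, each iteration therefore multiplies the total weight by at most $1+\eta(1+\alpha)$. Hence

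$$\mathbb E\sum_iu_i\le m\exp\big(\eta(1+\alpha)N\big). \tag{10}$$

By Markov's inequality, with probability at least $1-\delta$, all $m$ random variables in (9) are at most $2m/\delta$, and the total weight is at most $2/\delta$ times the bound in (10). In that event, since $f_i$ is affine in $y$,

$$\eta(1-4\alpha)Nf_i(x,\bar y,\xi)\le\eta(1+\alpha)N+2\ln(2m/\delta)\le\eta(1+2\alpha)N$$

for each $i$, where the last inequality follows from (7). Finally, $(1+2\alpha)/(1-4\alpha)\le1+10\alpha=1+\varepsilon$, because $\alpha\le1/10$. $\square$

**3.2. Sequential queries.** We call *sequential policy* the version of Algorithm 1 that, in Step 2, minimizes $c^\top y$ over the $k$-balanced proposals with first stage $x$. It needs no target value as input.

**Proposition 1.** *Suppose that each $\mu\in\Xi$ is covered by a proposal in $\mathcal P_M$ with first stage $x$ and $c^\top y\le\tau$. Then the sequential policy is $(\varepsilon,\delta)$-feasible, has cost at most $\tau$, and makes at most $N$ queries. It runs in time polynomial in the input size and $N$.*

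*Proof.* Apply Lemma 2 to the proposals with first stage $x$ and $c^\top y\le\tau$. It shows that the linear program of Step 2 is always feasible, with value at most $\tau$. By convexity, $(x,\bar y)\in\mathcal Z$ and $c^\top\bar y\le\tau$. Lemma 3 gives $(\varepsilon,\delta)$-feasibility.

The linear program depends on the past only through $k\in\mathcal K$, so its size does not grow with $t$. Each weight is thus a product of at most $N$ rationals of polynomial size. $\square$

We can now state the main result.

**Theorem 1.** *Let Assumption 1 hold and let $x$ satisfy $\Phi^{\rm cl}(x)<\infty$. There is a polynomial-time $(\varepsilon,\delta)$-feasible policy of cost at most $\Phi^{\rm cl}(x)$ that makes*

$$O\Big(q\,\frac{\omega+1/\varepsilon}{\varepsilon^2}\log\frac m\delta\Big)$$

*queries. If $\Xi$ is budgeted, the bound improves to $O(q\,\omega\,\varepsilon^{-2}\log(m/\delta))$.*

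*Proof.* Take $M:=M_0$, so that $N$ has the stated order. If $N\ge n$, query all parameters and solve the remaining linear program, whose value is at most $\Phi^{\rm cl}(x)$.

Otherwise, run the sequential policy. For each $\mu\in\Xi$, the scenario $(1-\alpha)\mu$ belongs to $\Xi$. Hence there are $w\in\mathcal W$ and $y\in\mathcal Y(w,x,(1-\alpha)\mu)$ with $c^\top y\le\Phi^{\rm cl}(x)$. By Lemma 1, Proposition 1 applies with $\tau=\Phi^{\rm cl}(x)$. $\square$

**3.3. A single round of queries.** In (DDID), all queries are chosen together with $x$, before any answer is known. To respect this order, we require the proposals to share the same $x$ and $w$. With $M:=\min\{M_0,2(D+m)\}$, consider

$$
\begin{aligned}
\min\quad&\tau\\
\text{s.t.}\quad&x\in\mathcal X,\\
&(x,y^k,w,\ell^k)\in\mathcal P_M\text{ is }k\text{-balanced},&&k\in\mathcal K,\\
&c^\top y^k\le\tau,&&k\in\mathcal K.
\end{aligned}\tag{DDID-R}
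$$

The vector $w$ is continuous, so the only integer variables are those of $\mathcal X$. The program has one block of polynomial size for each element of $\mathcal K$, and

$$|\mathcal K|=\binom{D+m-1}{m-1}\le(60/\varepsilon)^{m-1}.$$

For $m\ge2$, this bound follows from $\binom ab\le(\mathrm ea/b)^b$ and $(D+m-1)/(m-1)\le22/\varepsilon$.

**Theorem 2.** *Let Assumption 1 hold and $z(\mathrm{DDID})<\infty$. An optimal solution of (DDID-R) yields a decision $x\in\mathcal X$ and an $(\varepsilon,\delta)$-feasible policy of cost at most $z(\mathrm{DDID})$ that draws all its queries in advance. Their number satisfies the bounds of Theorem 1 with $\omega$ replaced by $\min\{\omega,m/\varepsilon\}$. If $m$ is fixed and $\mathcal X$ has no integer variables, the whole procedure is polynomial in the input size and $1/\varepsilon$.*

*Proof.* We first show that the value of (DDID-R) is at most $z(\mathrm{DDID})$. Let $(w,x)\in\mathcal W\times\mathcal X$ satisfy $\tau:=\Phi(w,x)<\infty$. Let $\mathcal P'$ consist of the proposals in $\mathcal P_{M_0}$ with this $x$, this $w$, and $c^\top y\le\tau$. By Lemmas 1 and 2, it contains a $k$-balanced proposal for each $k\in\mathcal K$.

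It remains to check that this proposal lies in $\mathcal P_M$ when $M=2(D+m)$. Since $k_i\ge1$ and $h_i\ge0$ for each $i$, condition (4) gives $h_i\le D+m$ on $\Xi$. By (3),

$$0\le f_i\le\ell_i\le\frac{D+m}{1-\alpha}\le M\quad\text{on }\Xi.$$

This proves (1), and also $|s_{ij}|=|\ell_i(e_j)-\ell_i(0)|\le M$. As $w$ is binary and $s_{ij}=0$ whenever $w_j=0$, condition (2) holds too.

Now take an optimal solution of (DDID-R). Perform the $N$ independent draws of Step 3 from its vector $w$, and query all drawn parameters at once. Then run Algorithm 1, using block $k$ in Step 2 and the $t$-th draw in iteration $t$. That draw is independent of the earlier iterations, so Lemma 3 applies. The output is an average of vectors $y^k$, so its cost is at most $z(\mathrm{DDID})$. The remaining claims follow from (7) and the bound on $|\mathcal K|$. $\square$

**Remark 2.** *Karabas et al. (2026, Theorem 1) show that (DDID) over $\{\sigma^+-\sigma^-:(\sigma^+,\sigma^-)\in\Theta\}$, with $\Theta$ a downward monotone polytope, has the same value as the problem over $\Theta$ in which $\sigma_j^+$ and $\sigma_j^-$ are queried together. Theorem 2 therefore extends to these sets with $2q$ in place of $q$, by answering queries with the positive and negative parts of $\xi$.*

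**3.4. Two consequences.** When a static solution with some slack is available, the violation can be moved into the objective.

**Corollary 1.** *Let an $(\varepsilon,\delta)$-feasible policy of cost at most $\tau$ return $\bar y$. Suppose that $(x,y^0)\in\mathcal Z$ and that all loads of $y^0$ are at most $1-\sigma$ on $\Xi$, where $\sigma>0$. Then returning $(\sigma\bar y+\varepsilon y^0)/(\sigma+\varepsilon)$ is $(0,\delta)$-feasible and has cost at most $(\sigma\tau+\varepsilon c^\top y^0)/(\sigma+\varepsilon)$.*

*Proof.* The loads and the cost are affine in $y$, and $\sigma(1+\varepsilon)+\varepsilon(1-\sigma)=\sigma+\varepsilon$. $\square$

For instance, consider a packing problem with known profits $-c$, no first-stage variables, $0\in\mathcal Z$ and loads linear in $y$. We may take $y^0=0$ and $\sigma=1$. For fixed $m$, one round of $O(q\varepsilon^{-3}\log(1/\delta))$ queries then secures a fraction $1/(1+\varepsilon)$ of the optimal profit of (DDID). All constraints hold exactly with probability at least $1-\delta$.

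Sometimes a few queries even attain the two-stage value $\Phi(\mathbf 1,x)$, for which all parameters are observed.

**Corollary 2.** *Let Assumption 1 hold and $\Phi(\mathbf 1,x)<\infty$. Suppose that a number $\Lambda>0$ is given with $\sum_j\max_i|a_{ij}|\le\Lambda$ on $\mathcal Z$. Then a polynomial-time $(\varepsilon,\delta)$-feasible policy has cost at most $\Phi(\mathbf 1,x)$ and makes $O((\Lambda+\omega)\varepsilon^{-2}\log(m/\delta))$ queries.*

*Proof.* Take $M:=2\omega$ and $q:=\lceil\Lambda/M\rceil$. Given $\mu$, choose $y\in\mathcal Y(\mathbf 1,x,(1-\alpha)\mu)$ of cost at most $\Phi(\mathbf 1,x)$. Set $\ell_i:=f_i(x,y,\cdot)$ and $w_j:=\max_i|a_{ij}(x,y)|/M$. By (5), this is a proposal that covers $\mu$. We apply Proposition 1 if $N<n$, and query everything otherwise. $\square$

**Example 1.** Consider the facility location problem of Karabas et al. (2026), with demand deviations no larger than the nominal demands. Fix the open facilities $x$ and a positive bound $R\ge\Phi(\mathbf 1,x)$. Add to $\mathcal Z$ the nominal capacity and cost constraints, which are implied, and bound the epigraph variable by $R$. Normalize each capacity constraint by its capacity and the cost constraint by $R$.

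Then $\omega=2$ and $\Lambda=m$ are valid, where $m-1$ is the number of facilities. Hence $O(m\varepsilon^{-2}\log(m/\delta))$ demand queries suffice for any number of customers. With probability at least $1-\delta$, capacities are exceeded by a factor of at most $1+\varepsilon$, and the realized cost is at most $\Phi(\mathbf 1,x)+\varepsilon R$.

**3.5. Noisy queries.** A *test* of parameter $j$ returns an independent random bit with mean $\xi_j$. In this model, the relaxation also captures randomized competitors. The argument follows the extraction of fractional certificates from randomized decision trees (Aaronson 2008).

**Theorem 3.** *Let Assumption 1 hold and fix $x$. Suppose that some randomized policy, in every scenario $\xi$, makes at most $q$ tests in expectation and satisfies $\mathbb E\,c^\top y\le\tau$ and $\mathbb Ef_i(x,y,\xi)\le1$ for each $i$. Then the sequential policy with $M=2\omega$, run on tests, is $(\varepsilon,\delta)$-feasible, has cost at most $\tau$, and makes $O(q\,\omega\,\varepsilon^{-2}\log(m/\delta))$ tests.*

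*Proof.* Let $\mu\in\Xi$ and $\nu:=(1-\alpha)\mu$. In scenario $\nu$, let $y$ be the expected output of the given policy and $w_j$ its expected number of tests of $j$. Then $(x,y)\in\mathcal Z$, $c^\top y\le\tau$ and $\|w\|_1\le q$.

For $\xi\in\Xi$, couple the runs in scenarios $\nu$ and $\xi$. They use the same internal coins, and their $t$-th tests compare the tested parameter with the same uniform number in $[0,1]$. The runs can first differ only at a test of some $j$ whose uniform number lies between $\nu_j$ and $\xi_j$. This has probability at most $\sum_jw_j|\xi_j-\nu_j|$. Since loads lie in $[0,\omega]$,

$$f_i(x,y,\xi)\le1+\omega\sum_jw_j|\xi_j-\nu_j|\quad\text{for each }\xi\in\Xi.$$

Equivalently,

$$\max_{\xi\in\Xi}\ \min_{s:\,|s_j|\le\omega w_j\ \forall j}\ \big(f_i(x,y,\xi)-s^\top(\xi-\nu)\big)\le1.$$

By the minimax theorem, some $s_i$ in this box makes $\ell_i(\xi):=1+s_i^\top(\xi-\nu)$ an upper bound on $f_i$ over $\Xi$. As $h_i(\mu)=1$, (5) shows that $(x,y,w,\ell)$ is a proposal that covers $\mu$. We conclude by Proposition 1, which holds for tests by Lemma 3. $\square$

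## 4. HARDNESS RESULTS

The instances of this section have no first-stage variables, $c=0$, $\omega=2$ and $\Xi=[0,1]^n$, which is budgeted. Their uncertain constraints come in pairs

$$1+(p^\top\xi-t)\le1,\qquad1-(p^\top\xi-t)\le1, \tag{11}$$

where the probability vector $p$ and the scalar $t\in[0,1]$ are part of the recourse. Both loads are at most $1+\varepsilon$ exactly when $|p^\top\xi-t|\le\varepsilon$.

We call an instance *feasible* if $z(\mathrm{DDID})<\infty$, and require policies to work only on feasible instances. When we simulate a policy, we reject if it exceeds its bound on time or queries, or returns a point outside $\mathcal Z$.

**4.1. The need for randomization and tolerance.** For $m=2$ and constant $\omega$, $\varepsilon$ and $\delta$, Theorems 1 and 2 use $O(q)$ queries. We show that this fails for deterministic policies, and also for $\varepsilon=0$. The phenomenon is related to the hardness of finding sparse solutions of linear systems (Amaldi and Kann 1998).

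**Definition 2** (Label Cover). An instance consists of a bipartite graph on $U\cup U'$ in which all vertices of $U$ have the same positive degree, label sets $\Sigma$ and $\Sigma'$, and a map $\psi_{uv}:\Sigma\to\Sigma'$ for each edge $(u,v)$. A labeling satisfies $(u,v)$ if $\psi_{uv}$ maps the label of $u$ to that of $v$. The *value* is the largest fraction of edges satisfied by one labeling.

**Proposition 2** (Arora et al. 1998; Raz 1998; see also Feige 1998). *There is a constant $\kappa_1>0$ such that, for each integer $d\ge1$, a 3SAT formula of size $L$ can be mapped in time $L^{O(d)}$ to a Label Cover instance. Its value is 1 if the formula is satisfiable, and at most $2^{-\kappa_1d}$ otherwise.*

**Theorem 4.** *Consider the feasible instances with $m=2$, $\omega=2$ and $\Xi=[0,1]^n$. Suppose that a polynomial-time policy makes at most $Cq$ queries on them and is either*

*(a) deterministic and $(\varepsilon,0)$-feasible for a fixed $\varepsilon<1/2$, or*

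*(b) randomized and $(0,1/2)$-feasible.*

*If $C$ is a constant, then P = NP in case (a) and NP = RP in case (b). If $C=2^{(\log n)^{1-\gamma}}$ for a fixed $\gamma\in(0,1)$, then NP has quasi-polynomial-time algorithms, deterministic in case (a) and randomized in case (b).*

*Proof.* Given a Label Cover instance, introduce one parameter for each pair $(u,a)\in U\times\Sigma$, and let $q:=|U|$. The recourse consists of $t\in[0,1]$ and of probability vectors $y_u$ on $\Sigma$ and $y_v$ on $\Sigma'$, subject to

$$y_v(b)=\sum_{a:\,\psi_{uv}(a)=b}y_u(a)\quad\text{for each edge }(u,v)\text{ and each }b\in\Sigma'. \tag{12}$$

The uncertain constraints are (11) with $p_{(u,a)}:=y_u(a)/|U|$. If a labeling satisfies all edges, then the instance is feasible: query the pairs given by the labels of $U$, use the corresponding unit vectors, and let $t$ be the mean of the answers.

Let $Q$ be the set queried in a run, and let $p(Q):=\sum_{j\in Q}p_j$ for the returned $p$. We accept if $p(Q)\ge\theta$, where $\theta:=1-2\varepsilon$ in case (a) and $\theta:=1$ in case (b).

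Suppose that the value is 1. In case (a), we answer 0 to each query. The zero scenario and the indicator vector of the complement of $Q$ produce the same run. Hence $t\le\varepsilon$ and $1-p(Q)-t\le\varepsilon$, so we accept.

In case (b), we draw $\xi$ uniformly from $\{0,\frac13,\frac23,1\}^n$. Given the run, the unqueried coordinates are independent and uniform. If $p(Q)<1$, one of them has a positive coefficient, so $p^\top\xi\ne t$ with conditional probability at least $3/4$. Thus $p(Q)<1$ has probability at most $2/3$, and we accept with probability at least $1/3$.

Conversely, suppose that we accept. The pairs in $Q$ with $y_u(a)<\theta/(2C)$ contribute at most $\theta/2$ to $p(Q)$. Each vertex contributes at most $1/|U|$. Hence, at least a fraction $\theta/2$ of $U$ has a label $a$ with $y_u(a)\ge\theta/(2C)$.

Give these vertices such labels, and draw the label of each $v\in U'$ from $y_v$. By (12), each edge at one of these vertices is satisfied with probability at least $\theta/(2C)$. The value is therefore at least $\theta^2/(4C)$.

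It remains to choose $d$ with $2^{-\kappa_1d}<\theta^2/(4C)$. If $C$ is constant, a constant $d$ suffices. Otherwise, take $d:=\lceil(\log L)^{1/\gamma}\rceil$. Then $\log n=O(d\log L)=O(d^{1+\gamma})$, so $\log C=O(d^{1-\gamma^2})=o(d)$. The inequality holds for large $L$, and the running time $L^{O(d)}$ is quasi-polynomial. $\square$

**4.2. The need for a logarithmic factor.** Finally, we show that the factor $\log m$ in Theorem 1 cannot be improved, even against the weaker benchmark $z(\mathrm{DDID})$. We use the hardness of set cover in the following form.

**Proposition 3** (see Dinur and Steurer 2014). *There is a constant $\kappa_2>0$ for which the following is NP-hard. Given a hypergraph with a set $E$ of nonempty edges and an integer $q_0$, distinguish whether some vertex cover has size at most $q_0$, or all vertex covers have size greater than $\kappa_2q_0\ln|E|$.*

**Theorem 5.** *There is a constant $\kappa>0$ such that, unless NP = RP, the following holds for each $\varepsilon<1/2$. No polynomial-time policy is $(\varepsilon,1/2)$-feasible and makes at most $\kappa q\ln m$ queries on all feasible instances with $\omega=2$ and $\Xi=[0,1]^n$.*

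*Proof.* Let $\kappa:=\kappa_2/24$, and suppose that such a policy exists. We may assume $|E|\ge64$, since smaller instances can be solved by enumeration.

Take $R:=32|E|$ disjoint copies of the hypergraph, with one parameter for each vertex of each copy. For each edge $I$ of each copy, introduce a probability vector $p_I$ supported on $I$, a scalar $t_I\in[0,1]$ and the pair (11). Let $q:=Rq_0$, and note that $m=64|E|^2\le|E|^3$.

We draw a scenario independently in each copy. It is zero with probability $1/2$, and otherwise it is the indicator vector of a uniformly random edge. We run the policy and accept if, in some copy, the queried vertices form a cover of size at most $\kappa_2q_0\ln|E|$. Negative instances are never accepted.

Suppose that a cover of size at most $q_0$ exists. Then the instance is feasible: query this cover in each copy, concentrate each $p_I$ on a queried vertex, and let $t_I$ be the answer at that vertex.

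Call a copy *open* if all answers in it are zero and its queried vertices miss some edge $I$. Condition on the coins of the policy and on the answers. This only prescribes the values of certain coordinates, so the copies remain independent.

In an open copy, the zero vector and the indicator of $I$ both agree with the answers. Each thus has conditional probability at least $1/(2|E|)$. They require $t_I\le\varepsilon$ and $t_I\ge1-\varepsilon$, respectively, so the output fails for at least one of them.

If at least $4|E|$ copies are open, the policy therefore fails with conditional probability at least $1-\exp(-2)>4/5$. As it fails with probability at most $1/2$ overall, this case has probability at most $5/8$. By Chebyshev's inequality, fewer than $8|E|$ copies have the zero scenario with probability at most $4/R\le1/8$.

Hence, with probability at least $1/4$, there are at least $4|E|=R/8$ copies that have the zero scenario and are not open. In each of them, the queried vertices form a cover. One of these covers has size at most

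$$\frac{\kappa q\ln m}{R/8}\le24\kappa q_0\ln|E|=\kappa_2q_0\ln|E|,$$

so we accept. By Proposition 3, NP = RP. $\square$

## 5. CONCLUSION

We have shown that, for continuous recourse and downward monotone uncertainty, queries can be selected by linear programming and sampling. For a given first stage and constant width, tolerance and failure probability, $O(q\log m)$ queries attain the worst-case cost of $q$ clairvoyant queries. Under standard complexity assumptions, this overhead is optimal for polynomial-time policies, and deterministic ones cannot achieve it. For fixed $m$, a single round of random queries attains the cost $z(\mathrm{DDID})$ in the same sense.

We have not determined the optimal dependence on $\varepsilon$ and $\omega$, nor compared our policy with the best randomized policy that receives exact answers. Integer recourse is a further open case, since Algorithm 1 returns an average of recourse vectors.
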